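# Exact termination bounds for constraint preconditioning with a prescribed error pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric saddle-point systems with $n$ variables and $m$ constraints are considered. Keller, Gould, and Wathen showed that constraint preconditioning yields at least $2m$ unit eigenvalues and a minimum polynomial of degree at most $n-m+2$. Both numbers are replaced here by expressions that depend on the constraints and on the pattern of the error in the $(1,1)$ block. The new bounds are never weaker, and the degree bound can remain constant while $n-m$ and the rank of the error grow. If the $(1,1)$ block of the preconditioner is positive definite on the nullspace of the constraints, the bounds are attained for almost every symmetric error with the given pattern. Under the same assumption, no nonsingular preconditioner chosen independently of the values of the error has a better worst case. A second exact formula covers every nonsingular symmetric preconditioner, and so allows indefinite reduced matrices, regularization, and inexact constraints. All results concern exact arithmetic.

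**Key words.** constraint preconditioning, minimum polynomial, Krylov subspace methods, sparsity, matroid intersection

**AMS subject classifications.** 65F08, 65F10, 65F50, 15A21

## 1. Introduction

We study the iterative solution of a real system $\mathcal A\xi=b$ of order $N=n+m$ with a *constraint preconditioner* $\mathcal G$, where

$$
\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}. \tag{1.1}
$$

Here $A,G\in\mathbb R^{n\times n}$ are symmetric, $B\in\mathbb R^{m\times n}$, and $1\le m\le n$. The preconditioner is always taken to be nonsingular. Hence $B$ has full rank, and $Z^TGZ$ is nonsingular for any basis $Z$ of the nullspace of $B$. We write $\mathcal P=\mathcal G^{-1}\mathcal A$.

The way in which $G$ is constructed usually determines where it can differ from $A$. We record this information as

$$
A=G+FXF^T,\qquad X=X^T,\qquad X_{ij}=0\ \text{ unless }(i,j)\in\Gamma. \tag{1.2}
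$$

The matrix $F=[f_1,\dots,f_p]\in\mathbb R^{n\times p}$ is fixed. The *pattern* $\Gamma\subseteq\{1,\dots,p\}^2$ contains $(j,i)$ whenever it contains $(i,j)$. A matrix $X$ as in (1.2) is called *admissible*.

*Example 1.1 (retained entries).* If $G$ copies some entries of $A$, take $F=I$ and let $\Gamma$ list the remaining positions. For $G=\operatorname{diag}(A)$, this is the off-diagonal sparsity pattern of $A$. If nothing is known about $A-G$, then $\Gamma$ contains all pairs.

*Example 1.2 (element structure).* Finite element matrices and partially separable Hessians have the form $\sum_kF_kA_kF_k^T$. Approximating some of the element matrices $A_k$ leads to (1.2) with a block diagonal $X$.

For nonsingular $\mathcal A$, the number of steps after which GMRES terminates is the dimension of

$$
\mathcal K(\mathcal P,c)=\operatorname{span}\{c,\mathcal Pc,\mathcal P^2c,\dots\},
$$

where $c$ is the initial preconditioned residual; see Saad and Schultz [19]. This dimension is at most the degree $d(\mathcal P)$ of the minimum polynomial, with equality for almost all $c$.

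Keller, Gould, and Wathen [11], extending work of Lukšan and Vlček [15], proved that the spectrum of $\mathcal P$ consists of $2m$ unit eigenvalues and the eigenvalues of $(Z^TGZ)^{-1}Z^TAZ$. For positive definite $Z^TGZ$ they obtained $d(\mathcal P)\le n-m+2$, and $d(\mathcal P)\le k+2$ if the reduced matrix has $k$ distinct eigenvalues. Cao [3] treated nonsymmetric matrices, and Dollar [5] treated nonzero $(2,2)$ blocks. Loghin [13] sharpened the analysis and considered singular $G$ and negated constraints. For inexact constraints see [2, 21], and for the behavior of the associated iterations see [4, 18].

The work closest to ours is that of Dollar, Gould, and Wathen [6], who showed that retaining particular blocks of $A$ produces additional unit eigenvalues. To our knowledge, the exact worst case for an arbitrary pattern has not been determined, nor has it been compared with that of all other preconditioners.

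We settle both questions. Call a pair of index sets $(S_1,S_2)$ a *cover* if every $(i,j)\in\Gamma$ has $i\in S_1$ or $j\in S_2$. With $F_S$ denoting the columns of $F$ indexed by $S$, put

$$
r(S)=\operatorname{rank}(Z^TF_S),\qquad r^+(S)=\min\{\operatorname{rank}F_S,\ r(S)+1\},
$$

and define

$$
\rho=\min_{\text{covers}}\big[r(S_1)+r(S_2)\big],\qquad
\kappa=1+\min_{\text{covers}}\big[r^+(S_1)+r^+(S_2)\big]. \tag{1.3}
$$

We prove that $\mathcal P$ has at least $N-\rho$ unit eigenvalues and that $d(\mathcal P)\le\kappa$. The trivial cover $(\{1,\dots,p\},\emptyset)$ shows that

$$
N-\rho\ge2m,\qquad \kappa\le n-m+2,
$$

so the bounds of [11] are recovered. These inequalities for $\mathcal P$ are the elementary half of the result. The main point is that, for positive definite $Z^TGZ$, both are equalities for almost every admissible $X$, and no preconditioner independent of $X$ improves either worst case.

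Generic ranks and Jordan structures of matrices with *independent* parameters are classical subjects; see Lovász [14] and Murota [17]. In (1.2), symmetry ties the parameters together in pairs. The effect of such ties has been studied for ordinary sparse symmetric matrices in structural control theory [12, 16]. We have to handle them in the presence of a numerically specified, possibly degenerate, constraint matrix and preconditioner.

Section 2 describes the eigenvalues and eigenvectors of $\mathcal P$. Section 3 establishes the termination bound and its optimality. Section 4 finds the exact worst case without any definiteness or block assumption, and section 5 explains how the bounds can be evaluated.

## 2. Preconditioning $\mathcal A$

The free entries of $X$ are denoted by $x_e$, one for each unordered pair $e=\{i,j\}$ with $(i,j)\in\Gamma$. A statement holds for *almost all* $X$ if it holds outside the zero set of a nonzero polynomial in $x=(x_e)$. For instance, $\mathcal A$ is nonsingular for almost all $X$. A matrix that depends polynomially on $x$ has its largest rank for almost all $X$, and this is its rank over the field $\mathbb R(x)$ of rational functions. The same applies to the degree of its minimum polynomial, which is the dimension of the span of its powers.

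### 2.1. Eigenvalue distribution

Let $E=A-G$, $K=\mathcal P-I$, and $J=[\,I_n\ \ 0\,]^T\in\mathbb R^{N\times n}$, so that $K=\mathcal G^{-1}JEJ^T$. Solving a system with matrix $\mathcal G$ and zero second right-hand block gives

$$
H:=J^T\mathcal G^{-1}J=Z(Z^TGZ)^{-1}Z^T. \tag{2.1}
$$

(If $m=n$, then $H=0$ and the empty matrix $Z^TGZ$ counts as positive definite.) Since $K^k=\mathcal G^{-1}J(EH)^{k-1}EJ^T$,

$$
\operatorname{rank}K^k=\operatorname{rank}\big((EH)^{k-1}E\big)\qquad(k\ge1). \tag{2.2}
$$

Cyclic permutation of factors also shows that $K$ and $(Z^TGZ)^{-1}Z^TEZ$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

We therefore need the ranks of $Z^TEZ$, $EZ$, and $E$. We use Edmonds' matroid intersection theorem [7] in the following form; see Lovász [14] or [9, section 2.3.2]. For finite families of real vectors $u_k$ and $v_k$,

$$
\max_{y}\operatorname{rank}\sum_ky_ku_kv_k^T
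=\min_{\Theta}\big[\dim\operatorname{span}\{u_k:k\in\Theta\}+\dim\operatorname{span}\{v_k:k\notin\Theta\}\big], \tag{2.3}
$$

where $y$ is real and $\Theta$ runs over the subsets of the index set. The next lemma shows that symmetry does not lower the ranks of interest.

**Lemma 2.1.** *Let $U$ and $V$ be real matrices with $p$ columns such that $\operatorname{range}V^T\subseteq\operatorname{range}U^T$. The largest value of $\operatorname{rank}(UXV^T)$ over admissible $X$ is*

$$
\min_{\text{covers}}\big[\operatorname{rank}U_{S_1}+\operatorname{rank}V_{S_2}\big]. \tag{2.4}
$$

*Proof.* Apply (2.3) with index set $\Gamma$, assigning to $(i,j)$ column $i$ of $U$ and column $j$ of $V$. This identifies (2.4) as the largest rank of $UYV^T$ over all real $Y$, symmetric or not, that vanish outside $\Gamma$. We must show that an admissible matrix does as well as any such $Y$.

Let $\mathcal V=\operatorname{range}V^T$ and $\mathcal N(Y)=\{v\in\mathcal V:UYv=0\}$. Then

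$$
\operatorname{rank}(UYV^T)=\dim\mathcal V-\dim\mathcal N(Y).
$$

Treat the $x_e$ as indeterminates, extend scalars to $\mathbb R(x)$, and put $k=\dim\mathcal N(X)$. It suffices to prove that $\dim\mathcal N(Y)\ge k$.

If $v\in\mathcal N(X)$, the range inclusion gives $w^TXv=0$ for all $w\in\mathcal V$. Both $v$ and $\partial v/\partial x_e$ belong to $\mathcal V$, because $\mathcal V$ has a constant basis. Differentiating $v^TXv=0$ therefore leaves $v^T(\partial X/\partial x_e)v=0$, that is,

$$
v_iv_j=0\qquad\text{for all }(i,j)\in\Gamma.
$$

Let $\Omega$ be the set of positions at which some vector of $\mathcal N(X)$ is nonzero. As the field is infinite, a single vector of $\mathcal N(X)$ is nonzero at all of them. Hence no pair in $\Gamma$ has both indices in $\Omega$.

Let $\mathcal V_\Omega$ consist of the vectors in $\mathcal V$ that vanish outside $\Omega$. This space also has a constant basis. On it, the map $v\mapsto UXv$ has nullity $k$ over $\mathbb R(x)$, and so has nullity at least $k$ for every real admissible $X$.

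Now let $Y$ vanish outside $\Gamma$. Its $\Omega\times\Omega$ submatrix is zero. Copying the columns of $Y$ indexed by $\Omega$, reflecting them in the diagonal, and setting all other entries to zero therefore produces a real admissible $X$ with $Xv=Yv$ on $\mathcal V_\Omega$. Thus $\dim\mathcal N(Y)\ge k$. ∎

Besides $\rho$, introduce

$$
\rho_1=\min_{\text{covers}}\big[\operatorname{rank}F_{S_1}+r(S_2)\big],\qquad
\rho_2=\min_{\text{covers}}\big[\operatorname{rank}F_{S_1}+\operatorname{rank}F_{S_2}\big].
$$

Clearly $\rho\le\rho_1\le\rho_2$. Lemma 2.1 applies with $(U,V)$ equal to $(Z^TF,Z^TF)$, $(F,Z^TF)$, and $(F,F)$. It gives

$$
\operatorname{rank}(Z^TEZ)\le\rho,\qquad \operatorname{rank}(EZ)\le\rho_1,\qquad \operatorname{rank}E\le\rho_2, \tag{2.5}
$$

with equality in all three for almost all $X$.

**Theorem 2.2.** *Let $\mathcal A$ and the nonsingular matrix $\mathcal G$ be given by (1.1) and (1.2).*

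1. *For every admissible $X$, the eigenvalue $1$ of $\mathcal P$ has algebraic multiplicity at least $N-\rho$.*
2. *If $Z^TGZ$ is positive definite, then for almost all $X$ this multiplicity is exactly $N-\rho$, and the other $\rho$ eigenvalues are real and simple.*

*Proof.* The matrix $(Z^TGZ)^{-1}Z^TEZ$ has at most $\rho$ nonzero eigenvalues by (2.5), which proves part 1.

For part 2, choose $Z$ so that $Z^TGZ=I$. This does not affect $r$. The nonzero eigenvalues of $K$ are then those of the symmetric matrix $\widehat E=Z^TEZ$. They are real, and for almost all $X$ there are $\rho$ of them.

The number of distinct eigenvalues of $\widehat E$ is $d(\widehat E)$, and so is maximal for almost all $X$. Near such an $X$ no eigenvalue can split. Each eigenvalue $\mu$ and its orthogonal spectral projector $\Pi$ are therefore smooth there: $\Pi$ is a contour integral of the resolvent, and $\mu=\operatorname{tr}(\widehat E\Pi)/\operatorname{rank}\Pi$. As in first-order perturbation theory [10], we differentiate $\widehat E\Pi=\mu\Pi$ and multiply on the left by $\Pi$ to obtain

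$$
\Pi\frac{\partial\widehat E}{\partial x_e}\Pi=\frac{\partial\mu}{\partial x_e}\Pi. \tag{2.6}
$$

For $e=\{i,j\}$, the derivative of $\widehat E$ is a multiple of $yz^T+zy^T$, where $y=Z^Tf_i$ and $z=Z^Tf_j$. If $\operatorname{rank}\Pi\ge2$, the range of $\Pi$ contains a unit vector orthogonal to $y$. Evaluating the quadratic forms in (2.6) at this vector gives $\partial\mu/\partial x_e=0$. Both sides of (2.6) thus vanish for every $e$. Since $\widehat E$ is linear in $x$, it follows that $\mu\Pi=\Pi\widehat E\Pi=0$. Hence only the zero eigenvalue of $\widehat E$ can be multiple. ∎

*Remark 2.3.* For $F=I$, counting the null vectors of $B$ that vanish on $S$ gives

$$
r(S)=|S|-m+\operatorname{rank}B_{S^c},
$$

so no nullspace basis is needed. Suppose that $B=[B_1\ B_2]$ with $B_1$ nonsingular, and that the trailing diagonal blocks of $A$ and $G$ agree. The cover $S_1=S_2=\{1,\dots,m\}$ then gives $\rho\le2\operatorname{rank}B_2$, a bound of the kind obtained in [6].

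### 2.2. Eigenvector distribution

The three ranks in (2.5) also determine the Jordan blocks at $1$.

**Theorem 2.4.** *Assume (1.1) and (1.2), with $\mathcal G$ nonsingular and $Z^TGZ$ positive definite. For almost all $X$, the Jordan blocks of $\mathcal P$ at the eigenvalue $1$ are*

1. *$N-2\rho_2+\rho_1$ blocks of order one;*
2. *$\rho_2-2\rho_1+\rho$ blocks of order two; and*
3. *$\rho_1-\rho$ blocks of order three.*

*In particular, the eigenvectors of $\mathcal P$ then span a space of dimension $N-\rho_2+\rho$.*

*Proof.* Take $Z^TGZ=I$, so that $H=ZZ^T$, and suppose that equality holds in (2.5). By (2.2),

$$
\operatorname{rank}K=\rho_2,\qquad \operatorname{rank}K^2=\operatorname{rank}\big((EZ)(EZ)^T\big)=\rho_1.
$$

For $k\ge3$, the rank of $K^k$ is that of $EZ\widehat E^{\,k-2}Z^TE$, which is at most $\rho$. Multiplying this matrix by $Z^T$ and $Z$ gives $\widehat E^{\,k}$, whose rank is $\rho$ by symmetry. Hence $\operatorname{rank}K^k=\rho$.

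The number of nilpotent Jordan blocks of $K$ of order $k$ is $\operatorname{rank}K^{k-1}-2\operatorname{rank}K^k+\operatorname{rank}K^{k+1}$, which gives the three counts. Theorem 2.2 supplies $\rho$ further eigenvectors. ∎

## 3. Convergence

### 3.1. The termination bound

Since $\Gamma$ is symmetric, exchanging the two sets of a cover gives another cover. Expanding the definition of $r^+$ in (1.3) therefore yields

$$
\kappa=\min\{\rho+3,\ \rho_1+2,\ \rho_2+1\}. \tag{3.1}
$$

**Theorem 3.1.** *Let $\mathcal A$ and the nonsingular matrix $\mathcal G$ be given by (1.1) and (1.2). For every admissible $X$ and every $c$,*

$$
\dim\mathcal K(\mathcal P,c)\le d(\mathcal P)\le\kappa.
$$

*If $Z^TGZ$ is positive definite, then $d(\mathcal P)=\kappa$ for almost all $X$.*

*Proof.* Let $\chi$ be the characteristic polynomial of the restriction of $K$ to the invariant subspace $\operatorname{range}K^k$. Then $\chi(K)K^k=0$, so

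$$
d(\mathcal P)=d(K)\le k+\operatorname{rank}K^k.
$$

By (2.1), (2.2), and (2.5), the ranks of $K$, $K^2$, and $K^3$ are at most $\rho_2$, $\rho_1$, and $\rho$, respectively. The upper bound follows from (3.1).

In the definite case, Theorem 2.2 shows that, for almost all $X$, the degree is $\rho$ plus the order of the largest Jordan block at $1$. By Theorem 2.4 this sum is

$$
\begin{cases}
\rho+3&\text{if }\rho<\rho_1,\\
\rho_1+2&\text{if }\rho=\rho_1<\rho_2,\\
\rho_2+1&\text{if }\rho=\rho_1=\rho_2.
\end{cases}
$$

Each of these numbers is at least $\kappa$. ∎

In the definite case, then, a pattern guarantees termination within $k$ steps *if and only if* it has a cover with $r^+(S_1)+r^+(S_2)\le k-1$. The gain over $n-m+2$ can be arbitrarily large, even when $A-G$ has large rank.

*Example 3.2 (five steps in every dimension).* Let $q\ge2$, and split the variables into $u,v,w\in\mathbb R^q$ and a scalar $\theta$. Let the constraints prescribe $u_i-u_{i+1}$ for $i<q$ and $v_i+w_i$ for $i\le q$. Then $n=3q+1$ and $m=2q-1$. Take $G=\operatorname{diag}(A)$ positive definite, and suppose that the off-diagonal entries of $A$ couple the components of $u$ to one another and $\theta$ to all other variables.

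Let $S_1$ index $u$ and $\theta$, and let $S_2$ index $\theta$. This is a cover with $r(S_1)=2$ and $|S_2|=1$, so the reversed cover gives $\rho_1\le3$. On the three null vectors corresponding to constant $u$, to $\theta$, and to $v_1=-w_1$, the form defined by $E$ has the matrix

$$
\begin{bmatrix}a_1&a_2&0\\a_2&0&a_3\\0&a_3&0\end{bmatrix},
$$

where the $a_i$ are arbitrary. Thus $\rho=\rho_1=3$. The principal submatrix of $E$ on $u,\theta,v_1$ is nonsingular for almost all $X$, and $|S_1|+|S_2|=q+2$, so $\rho_2=q+2$.

Consequently $\kappa=5$. In comparison, $n-m+2=q+4$, and the familiar bound $1+\operatorname{rank}(A-G)$ equals $q+3$ for almost all $X$. The guaranteed number of unit eigenvalues rises from $2m=4q-2$ to $5q-3$.

*Remark 3.3.* In the definite case, stopping at a tolerance does not lower the worst-case count. Fix $X$ with $d(K)=\kappa$. As $K$ is singular, there is a unit vector $y$ with $y^TK=0$. Choose a unit vector $c$ near $y$ with $\dim\mathcal K(K,c)=\kappa$, and replace $X$ by $tX$. For large $t$ the system is nonsingular, although $Z^TAZ$ may be indefinite.

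The GMRES residual after $\kappa-1$ steps is $q_t(K)c$, where $\deg q_t<\kappa$ and $q_t(-1/t)=1$. Its norm is at most one and $c,\dots,K^{\kappa-1}c$ are independent, so the coefficients of $q_t$ are bounded. Hence $q_t(0)\to1$, and

$$
\|q_t(K)c\|_2\ge|q_t(0)|\,|y^Tc|\longrightarrow|y^Tc|\qquad(t\to\infty).
$$

The relative residual at step $\kappa-1$ can therefore be arbitrarily close to one.

### 3.2. Comparison with other preconditioners

We next ask whether some other matrix $M$, perhaps nonsymmetric and without the block form (1.1), could make better use of the same information. The following result holds for arbitrary matrices. Its proof uses the observation, familiar from moment matching [1], that the Taylor coefficients of a resolvent applied to a vector span a Krylov subspace.

**Theorem 3.4.** *Let $\mathcal G,\mathcal E,M\in\mathbb R^{N\times N}$, with $\mathcal G$ and $M$ nonsingular. Let $b\in\mathbb R^N$ and $\mathcal A_t=\mathcal G+t\mathcal E$. For all but finitely many real $t$,*

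1. *$\dim\mathcal K(M^{-1}\mathcal A_t,M^{-1}b)\ge\dim\mathcal K(\mathcal G^{-1}\mathcal A_t,\mathcal G^{-1}b)$; and*
2. *the algebraic multiplicity of $1$ for $M^{-1}\mathcal A_t$ is at most that for $\mathcal G^{-1}\mathcal A_t$.*

*Proof.* Write $Q(t)=M^{-1}\mathcal A_t$, $c=M^{-1}b$, and $K=\mathcal G^{-1}\mathcal E$. The polynomial $\chi(\lambda,t)=\det(\lambda I-Q(t))$ has total degree $N$, and $\chi(0,0)\ne0$.

For part 1 we may assume that $b\ne0$. Let

$$
\mu(\lambda,t)=\sum_{k=0}^D\mu_k(t)\lambda^k
$$

be the monic polynomial of least degree over $\mathbb R(t)$ with $\mu(Q(t),t)c=0$. Then $\dim\mathcal K(Q(t),c)=D$ for all but finitely many real $t$.

The polynomial $\mu$ divides $\chi$, and Gauss's lemma shows that both $\mu$ and $\chi/\mu$ lie in $\mathbb R[\lambda,t]$. Their total degrees are at least $D$ and $N-D$, and have sum $N$. Hence $\mu$ has total degree $D$, so $\deg\mu_k\le D-k$. Also $\mu_0(0)\ne0$. For small $t$,

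$$
\mu_0(t)\,\mathcal A_t^{-1}b=\mu_0(t)\,Q(t)^{-1}c=-\sum_{k=1}^D\mu_k(t)Q(t)^{k-1}c.
$$

The right-hand side is a vector polynomial of degree at most $D-1$. Thus $\mathcal A_t^{-1}b$ stays in a fixed subspace of dimension at most $D$. That subspace contains all the Taylor coefficients $(-K)^j\mathcal G^{-1}b$, and hence contains $\mathcal K(I+tK,\mathcal G^{-1}b)$ for every $t$.

For part 2, write $\chi=(\lambda-1)^k\chi_1$ with $\chi_1(1,t)\not\equiv0$. The multiplicity of $1$ for $Q(t)$ is $k$ for all but finitely many $t$. Since $\chi_1$ has total degree $N-k$, the degree of $\chi(0,t)$ is at most $N-k$. But $\chi(0,t)$ is a nonzero constant multiple of $\det(I+tK)$, whose degree is the number of nonzero eigenvalues of $K$. So $I+tK$ has at least $k$ unit eigenvalues. ∎

**Corollary 3.5.** *Assume (1.1) and (1.2), with $\mathcal G$ nonsingular, and suppose that $Z^TAZ$ is positive definite for at least one admissible $X$. Let $M$ be any nonsingular matrix that does not depend on $X$. For almost all $X$,*

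$$
d(M^{-1}\mathcal A)\ge\kappa,
$$

*and $M^{-1}\mathcal A$ has at most $N-\rho$ unit eigenvalues. For $M=\mathcal G$, both bounds are equalities for almost all $X$. In particular,*

$$
\min_{M}\ \max_{X}\ d(M^{-1}\mathcal A)=\kappa.
$$

*Proof.* Let $\mathcal G'$ be a member of the family whose reduced matrix is positive definite. It is nonsingular. Using $\mathcal G'$ in place of $\mathcal G$ leaves the family and the numbers $\rho$ and $\kappa$ unchanged. By Theorems 2.2 and 3.1, there are a member $\mathcal G'+\mathcal E$ and a vector $b$ for which preconditioning by $\mathcal G'$ gives $\rho$ nonunit eigenvalues and Krylov dimension $\kappa$. The same is true of $\mathcal G'+t\mathcal E$ for all $t\ne0$.

Theorem 3.4 now provides a member with $d(M^{-1}\mathcal A)\ge\kappa$ and $\operatorname{rank}\big((M^{-1}\mathcal A-I)^N\big)\ge\rho$. Both are lower bounds on ranks of polynomial matrices, so they hold for almost all $X$. For $M=\mathcal G$, the reverse inequalities were proved without definiteness. ∎

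The competitor $M$ may depend in any way on $B$, $G$, $F$, and $\Gamma$. The corollary makes no claim about preconditioners that use the values in $X$.

*Example 3.6 (when $n-m+2$ cannot be lowered).* Let $F=I$. If $\Gamma$ contains all pairs, one set in every cover is $\{1,\dots,n\}$. Hence $\rho=n-m$ and $\kappa=n-m+2$.

If $\Gamma$ consists of all off-diagonal pairs and $m<n$, the only additional covers have $S_1=S_2=\{1,\dots,n\}\setminus\{i\}$. For these, $r^+(S_1)+r^+(S_2)\ge2(n-m)\ge n-m+1$, so again $\kappa=n-m+2$. Thus, over all symmetric $A$ with a given positive diagonal, no preconditioner built from $B$ and $\operatorname{diag}(A)$ has a smaller worst-case degree than the choice $G=\operatorname{diag}(A)$ made in [11].

## 4. General symmetric preconditioners

Without definiteness, $\kappa$ remains an upper bound but need not be attained. Nor does section 2 allow for errors in $B$ or for a nonzero $(2,2)$ block. We now let $\mathcal G$ be *any* nonsingular real symmetric matrix of order $N$, let $F$ have $N$ rows, and consider

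$$
\mathcal A=\mathcal G+FXF^T,\qquad X\text{ admissible}. \tag{4.1}
$$

As before, $\mathcal P=\mathcal G^{-1}\mathcal A=I+K$.

For a subset $\sigma=\{(i_1,j_1),\dots,(i_k,j_k)\}$ of $\Gamma$, put $L_\sigma=[f_{j_1},\dots,f_{j_k}]$ and $R_\sigma=[f_{i_1},\dots,f_{i_k}]$. Define

$$
\begin{aligned}
\alpha(\Gamma)&=\max\{|\sigma|:\det(L_\sigma^T\mathcal G^{-1}R_\sigma)\ne0\},\\
\beta(\Gamma)&=\max\{|\sigma|:\det([u\ L_\sigma]^T\mathcal G^{-1}[v\ R_\sigma])\ne0\text{ for some coordinate vectors }u,v\}.
\end{aligned}
$$

The empty set qualifies in both definitions. With $\tau_{ij}=f_i^T\mathcal G^{-1}f_j$, call an index $\ell$ *neutral* if $\tau_{\ell\ell}=0$ and

$$
\tau_{\ell i_1}\tau_{j_1i_2}\cdots\tau_{j_k\ell}=0 \tag{4.2}
$$

for every sequence $(i_1,j_1),\dots,(i_k,j_k)$ in $\Gamma$. Let $\Gamma_0$ consist of the pairs in $\Gamma$ whose indices are both neutral. None of these objects involves the values in $X$.

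**Theorem 4.1.** *Let $\mathcal G$ be real, symmetric, and nonsingular, and let $\mathcal A$ be given by (4.1). For every admissible $X$, the matrix $\mathcal P$ has at least $N-\alpha(\Gamma)$ unit eigenvalues, counted algebraically, and*

$$
d(\mathcal P)\le1+\beta(\Gamma)-\tfrac12\alpha(\Gamma_0). \tag{4.3}
$$

*Both bounds are equalities for almost all $X$.*

As in the theory for independent parameters [17], we work with degrees of determinants and cofactors. We first show that symmetry does not lower these degrees, and then identify the common factors that it creates.

Regard the $x_e$ as indeterminates. The degree of a rational function is the total degree of its numerator minus that of its denominator, and $\deg0=-\infty$. Put $\Delta=\det\mathcal A$. For constant vectors $u$ and $v$, put

$$
\langle u,v\rangle=u^T\mathcal A^{-1}v,\qquad w(u,v)=1+\deg\langle u,v\rangle,
$$

$$
\widehat w(u,v)=\max\big\{w(u,v),\ \tfrac12[w(u,u)+w(v,v)]\big\}.
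$$

Given $(i,j)\in\Gamma$, write $y=f_i$, $z=f_j$, and $e=\{i,j\}$. Let $\partial$ stand for $\partial/\partial x_e$ if $i\ne j$, and for $2\,\partial/\partial x_e$ if $i=j$. Then $\partial\mathcal A=yz^T+zy^T$, and so

$$
\partial\Delta=2\Delta\langle y,z\rangle,\qquad
\partial\langle u,v\rangle=-\langle u,y\rangle\langle z,v\rangle-\langle u,z\rangle\langle y,v\rangle. \tag{4.4}
$$

**Lemma 4.2.** *For every $(i,j)\in\Gamma$ and all constant vectors $u$ and $v$,*

$$
\widehat w(y,z)\le0,\qquad \widehat w(u,y)+\widehat w(z,v)\le\widehat w(u,v).
$$

*Proof.* Differentiation lowers the degree of a rational function by at least one. The first identity in (4.4), and the second with $v=u$, therefore give

$$
w(y,z)\le0,\qquad w(u,y)+w(u,z)\le w(u,u). \tag{4.5}
$$

Let $\varphi=\langle u,y\rangle\langle z,v\rangle$ and $\psi=\langle u,z\rangle\langle y,v\rangle$. By (4.4), and by (4.5) for both $u$ and $v$,

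$$
2+\deg(\varphi+\psi)\le w(u,v),\qquad 4+\deg(\varphi\psi)\le w(u,u)+w(v,v).
$$

If $\deg\varphi>\deg\psi$, then $\deg\varphi=\deg(\varphi+\psi)$. Otherwise $2\deg\varphi\le\deg(\varphi\psi)$. In either case,

$$
w(u,y)+w(z,v)\le\widehat w(u,v). \tag{4.6}
$$

Taking $u=y$ and $v=z$ shows that $s=w(y,y)+w(z,z)$ satisfies $s\le\max\{0,s/2\}$. Hence

$$
w(y,y)+w(z,z)\le0, \tag{4.7}
$$

which together with (4.5) proves the first assertion.

Next we claim that

$$
2w(u,y)+w(z,z)\le w(u,u). \tag{4.8}
$$

This is trivial if $w(z,z)=-\infty$. Otherwise, (4.6) with $v=z$ bounds $w(u,y)+w(z,z)$ either by $w(u,z)$ or by $\frac12[w(u,u)+w(z,z)]$. In the first case, add $w(u,y)$ and use (4.5). The second case rearranges to (4.8). Exchanging the roles of $y$ and $z$ gives

$$
2w(z,v)+w(y,y)\le w(v,v). \tag{4.9}
$$

Finally, $\widehat w(u,y)+\widehat w(z,v)$ is the largest of four sums. One of them is bounded by (4.6). By (4.7), (4.8), and (4.9), the other three are at most $\frac12[w(u,u)+w(v,v)]$. ∎

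Repeated use of the lemma gives, for any sequence $(i_1,j_1),\dots,(i_k,j_k)$ in $\Gamma$,

$$
w(u,f_{i_1})+w(f_{j_1},f_{i_2})+\dots+w(f_{j_k},v)\le\widehat w(u,v), \tag{4.10}
$$

$$
w(f_{j_1},f_{i_2})+\dots+w(f_{j_k},f_{i_1})\le\widehat w(f_{j_1},f_{i_1})\le0. \tag{4.11}
$$

**Lemma 4.3.** *The degree of $\Delta$ is $\alpha(\Gamma)$, and the largest degree of an entry of $\operatorname{adj}\mathcal A$ is $\beta(\Gamma)$. An index $\ell$ is neutral if and only if $\langle f_\ell,f_\ell\rangle$ vanishes identically.*

*Proof.* Let $\delta$ be the largest degree of an entry of $\operatorname{adj}\mathcal A$, and write $X^\sigma=\prod_{(i,j)\in\sigma}X_{ij}$. We have $FXF^T=R_\Gamma DL_\Gamma^T$, where $D$ is diagonal with entries $X_{ij}$. Expanding $\det(I+DL_\Gamma^T\mathcal G^{-1}R_\Gamma)$ in principal minors gives

$$
\Delta=\det\mathcal G\sum_{\sigma\subseteq\Gamma}X^\sigma\det(L_\sigma^T\mathcal G^{-1}R_\sigma).
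$$

Applying the same expansion to $\det(\mathcal A+s\,vu^T)$ and taking the coefficient of $s$ gives

$$
u^T(\operatorname{adj}\mathcal A)v=\det\mathcal G\sum_{\sigma\subseteq\Gamma}X^\sigma\det([u\ L_\sigma]^T\mathcal G^{-1}[v\ R_\sigma]).
$$

Hence $\deg\Delta\le\alpha(\Gamma)$ and $\delta\le\beta(\Gamma)$. Different sets $\sigma$ can produce the same monomial, so the reverse inequalities need an argument.

Let $\sigma$, of size $k$, attain $\alpha(\Gamma)$. The function

$$
\Delta\det(L_\sigma^T\mathcal A^{-1}R_\sigma)=(-1)^k\det\begin{bmatrix}\mathcal A&R_\sigma\\L_\sigma^T&0\end{bmatrix}
$$

is a polynomial that is nonzero at $X=0$, so its degree is nonnegative. Each term in the permutation expansion of $\det(L_\sigma^T\mathcal A^{-1}R_\sigma)$ has $k$ factors, which fall into cycles. By (4.11), the term has degree at most $-k$. Thus $\deg\Delta\ge k$.

Now let $\sigma$, $u$, and $v$ attain $\beta(\Gamma)=k$. In the same way, $\Delta\det([u\ L_\sigma]^T\mathcal A^{-1}[v\ R_\sigma])$ is a nonzero polynomial. Each term of this determinant has $k+1$ factors. The cycle through the added row and column is bounded by (4.10), and the other cycles by (4.11). Since $\widehat w(u,v)\le1+\delta-\deg\Delta$,

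$$
0\le\deg\Delta+\widehat w(u,v)-(k+1)\le\delta-k.
$$

If $\ell$ is neutral, every term in the Neumann series for $f_\ell^T\mathcal A^{-1}f_\ell$ about $X=0$ vanishes. If $\ell$ is not neutral, either $\langle f_\ell,f_\ell\rangle$ is nonzero at $X=0$ or some product (4.2) is nonzero. In the latter case, the left side of (4.10) with $u=v=f_\ell$ is finite. Therefore so is $\widehat w(f_\ell,f_\ell)=w(f_\ell,f_\ell)$. ∎

**Lemma 4.4.** *The greatest common divisor $g\in\mathbb R[x]$ of the entries of $\operatorname{adj}\mathcal A$ has degree $\frac12\alpha(\Gamma_0)$.*

*Proof.* Since $\mathcal A\operatorname{adj}\mathcal A=\Delta I$, the polynomial $g$ divides $\Delta$. Let $h$ be an irreducible factor of $\Delta$, and let $x_e$, with $e=\{i,j\}$, be any variable on which $h$ depends. We use the notation of (4.4).

Those identities give $\partial(\Delta\langle y,y\rangle)=\partial(\Delta\langle z,z\rangle)=0$. The polynomials $y^T(\operatorname{adj}\mathcal A)y$ and $z^T(\operatorname{adj}\mathcal A)z$ are thus independent of $x_e$, and $h$ can divide them only if they are zero. By Lemma 4.3,

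$$
h\mid g\quad\Longrightarrow\quad(i,j)\in\Gamma_0. \tag{4.12}
$$

Conversely, let $(i,j)\in\Gamma_0$, so that $\langle y,y\rangle=\langle z,z\rangle=0$. As $\partial\Delta\ne0$, we have $\langle y,z\rangle\ne0$, and in particular $i\ne j$. Let $\mathbb F$ be the field of rational functions of the variables other than $x_e$, and put $\eta=1/\langle y,z\rangle$. From (4.4),

$$
\partial\eta=1,\qquad\partial(\Delta/\eta^2)=0,\qquad
\partial(\eta\langle u,y\rangle)=\partial(\eta\langle u,z\rangle)=0
$$

for every constant $u$. Hence $\eta-x_e$ and $\Delta/\eta^2$ belong to $\mathbb F$. Using (4.4) once more, $\eta^2\partial\langle u,v\rangle\in\mathbb F$, so

$$
\langle u,v\rangle=\gamma_0+\gamma_1/\eta\qquad\text{with }\gamma_0,\gamma_1\in\mathbb F.
$$

It follows that $\eta$ divides every entry of $\operatorname{adj}\mathcal A$ in $\mathbb F[x_e]$, whereas $\eta^2$ does not divide $y^T(\operatorname{adj}\mathcal A)z=\Delta/\eta$. By Gauss's lemma, $h$ is an $\mathbb F$-multiple of $\eta$, and it occurs exactly twice in $\Delta$ and exactly once in $g$. By (4.12), all variables of $h$ then come from $\Gamma_0$.

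An irreducible factor with no variable from $\Gamma_0$ cannot divide $g$, again by (4.12). Consequently $\Delta=g^2\Delta_1$, where $g$ involves only variables from $\Gamma_0$ and $\Delta_1$ involves none of them. Setting the variables outside $\Gamma_0$ to zero leaves $\Delta_1(0)g^2$, with $\Delta_1(0)\ne0$. By Lemma 4.3 for the pattern $\Gamma_0$, this polynomial has degree $\alpha(\Gamma_0)$. ∎

*Proof of Theorem 4.1.* The number of nonzero eigenvalues of $K$ is the degree in $t$ of $\det(I+tK)=\Delta(tx)/\det\mathcal G$. By Lemma 4.3 it is at most $\alpha(\Gamma)$, with equality wherever the leading homogeneous part of $\Delta$ is nonzero.

Over any field, the minimum polynomial of $-K$ is $\det(\lambda I+K)$ divided by the monic greatest common divisor of the entries of $\operatorname{adj}(\lambda I+K)$; see Gantmacher [8, Chapter IV]. Up to a constant nonsingular matrix factor, this adjugate is

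$$
\operatorname{adj}(\lambda\mathcal G+FXF^T)=\lambda^{N-1}(\operatorname{adj}\mathcal A)(x/\lambda).
$$

Its entries are homogeneous in $(\lambda,x)$, and the highest power of $\lambda$ dividing all of them is $\lambda^{N-1-\beta(\Gamma)}$. Their greatest common divisor in $\mathbb R[\lambda,x]$ is therefore

$$
\lambda^{N-1-\beta(\Gamma)}\cdot\lambda^{\deg g}g(x/\lambda).
$$

By Gauss's lemma this is also a greatest common divisor in $\mathbb R(x)[\lambda]$. Since $g(0)\ne0$, its degree in $\lambda$ is $N-1-\beta(\Gamma)+\deg g$. The minimum polynomial over $\mathbb R(x)$ thus has degree $1+\beta(\Gamma)-\deg g$. This is the largest value of $d(\mathcal P)$, and it is attained for almost all $X$. Lemma 4.4 completes the proof. ∎

*Remark 4.5.* The argument of Corollary 3.5 applies with Theorem 4.1 in place of Theorems 2.2 and 3.1. Hence neither bound in Theorem 4.1 can be improved by a nonsingular preconditioner that is independent of $X$.

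The last term in (4.3) is needed, as two examples show.

*Example 4.6 (indefinite reduced matrix).* Let $n=3$, $B=[0\ 0\ 1]$, and $G=e_1e_2^T+e_2e_1^T$. Take $F=I$ and $\Gamma=\{(1,2),(2,1)\}$. Here $\kappa=3$. However, $\alpha(\Gamma)=\beta(\Gamma)=2$ and $\Gamma_0=\Gamma$, so (4.3) gives $2$. Indeed, $\mathcal P=\operatorname{diag}(1+x,1+x,1,1)$. The definiteness assumption for equality in Theorem 3.1 therefore cannot simply be dropped.

*Example 4.7 (inexact constraints).* Let $m=n$, fix $\gamma\in\mathbb R$, and let $Y\in\mathbb R^{n\times n}$ be arbitrary in

$$
\mathcal G=\begin{bmatrix}\gamma I&I\\I&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}\gamma I&I+Y^T\\I+Y&0\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}I+Y&0\\-\gamma Y&I+Y^T\end{bmatrix}.
$$

Then $\alpha(\Gamma)=2n$ and $\beta(\Gamma)=2n-1$. If $\gamma=0$, every index is neutral and the worst-case degree is $n$. If $\gamma\ne0$, no index in the second block is neutral, so $\Gamma_0$ is empty and the worst-case degree is $2n$.

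## 5. Implementation

The bounds require no change to GMRES or to the way in which $\mathcal G$ is applied. Any cover gives a valid bound through (1.3), and a good one may be evident from the model, as in Example 3.2.

For rational data, the exact values can be computed in polynomial time. By (2.3), each of $\rho$, $\rho_1$, and $\rho_2$ is the value of a linear matroid intersection problem on the ground set $\Gamma$. The standard algorithm also returns a minimizing set $\Theta$, and hence an optimal cover; see Schrijver [20, Chapter 41].

For Theorem 4.1, let $W=L_\Gamma^T\mathcal G^{-1}R_\Gamma$. Then $\alpha(\Gamma)$ is the largest order of a nonsingular principal submatrix of $W$. Equivalently, one chooses either $e_k$ or $We_k$ for each $k$ so as to obtain a basis, using as many columns of $W$ as possible. This is a weighted matroid intersection problem [20]. The number $\beta(\Gamma)$ is found in the same way, after bordering $W$ for each pair $u,v$ and requiring the new column to be chosen. Condition (4.2) is a reachability test in a directed graph.

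These calculations involve exact ranks and may cost more than solving one system. Their purpose is to assess a preconditioning strategy for a whole family of systems.

## 6. Conclusion

We have determined how the pattern of $A-G$ affects the number of unit eigenvalues and the termination step under constraint preconditioning. The numbers $2m$ and $n-m+2$ are replaced by $N-\rho$ and $\kappa$. When the family contains a matrix that is positive definite on the nullspace of $B$, these values are attained for almost every member and are optimal among all preconditioners fixed for the family. For some patterns they are far better than the classical values. For others, including the full pattern, they coincide with the classical values, which are then optimal in this stronger sense.

For an arbitrary nonsingular symmetric preconditioner, Theorem 4.1 gives the exact worst case. It includes a correction for the common factors that symmetry can create.

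The results describe worst cases in exact arithmetic, with no restriction on the size of the error. A small error or a clustered reduced spectrum may give an accurate solution much earlier, and we have not analyzed the effect of rounding.
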